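# A regularization-robust preconditioner without shifted solves for elliptic control problems with M-matrix discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the saddle point system of distributed optimal control. The stiffness matrix $K$, of order $m$, is assumed to be a nonsingular M-matrix, diagonally dominant by rows and columns, with boundedly many nonzeros in each row and column. The mass matrix is assumed to be well conditioned. The preconditioner of Mirchi and Salkuyeh solves only with $K$, $K^T$ and the mass matrix. We show that it becomes robust when one averaging matrix with $O(m\log^{5/2}m)$ nonzeros is inserted. The eigenvalues then lie in a positive interval that does not depend on the regularization parameter, the mesh size or the entries of $K$.

The main step is a sparsification theorem: up to any fixed relative error in the Euclidean norm, a shifted solve equals an unshifted solve followed by a sparse product. If $K$ may be dense, the worst-case number of nonzeros is $m^{3/2}$ up to a logarithm. The averaging matrix depends on the regularization parameter. Our general construction uses semidefinite programming and is not fast, but for the standard test problem a moving average suffices.

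## 1 Introduction

We are concerned with the distributed control problem

$$
\min_{u,f}\ \tfrac12\|u-u_*\|_{L^2(\Omega)}^2+\beta\|f\|_{L^2(\Omega)}^2
\quad\text{s.t.}\quad -\nabla\cdot(a\nabla u)+w\cdot\nabla u=f\ \text{ in }\Omega,
$$

with Dirichlet or mixed boundary conditions, where $\beta>0$, $a>0$ and $\nabla\cdot w=0$. The choice $a=1$, $w=0$ gives Poisson control. Discretization as in Rees, Dollar and Wathen [18] leads to the minimization of

$$
J=\tfrac12{\bf u}^TM{\bf u}-{\bf u}^T{\bf b}+\beta{\bf f}^TM{\bf f}
\quad\text{subject to}\quad K{\bf u}=M{\bf f}+{\bf d}.
$$

Here $K,M\in\mathbb R^{m\times m}$, $m\ge2$, and the mass matrix $M$ is symmetric positive definite (SPD). The optimality conditions are

$$
\mathcal A{\bf x}=
\begin{pmatrix}2\beta M&0&-M\\0&M&K^T\\-M&K&0\end{pmatrix}
\begin{pmatrix}{\bf f}\\{\bf u}\\ \lambda\end{pmatrix}
=\begin{pmatrix}0\\{\bf b}\\{\bf d}\end{pmatrix}={\bf g}.\tag{1}
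$$

One family of preconditioners for (1) needs solves with $M$, $K$ and $K^T$ only, so an existing solver for the state equation can be reused. It includes the block diagonal preconditioner of [18] and the preconditioners of Bai [2] and of Ke and Ma [13]. Mirchi and Salkuyeh [16] added

$$
\mathcal P=\begin{pmatrix}0&K&0\\0&M&K^T\\-M&K&0\end{pmatrix}
$$

and observed small GMRES iteration counts for all tested values of $\beta$. Their eigenvalue bounds, however, are not uniform in $\beta$. For their test problem with mesh size $h$ and $\beta\le1$, the ratio of the extreme non-unit eigenvalues of $\mathcal P^{-1}\mathcal A$ is of order $\min\{\beta^{-1},h^{-4}\}$.

A second family, which includes the preconditioners of Zulehner [23] and of Pearson and Wathen [17], is uniform in $\beta$. It requires solves with a shifted matrix such as $K+(2\beta)^{-1/2}M$. Multigrid preconditioners for the reduced Hessian avoid shifts, but their coarsest grid has to be refined as $\beta$ decreases (see, e.g., [11]).

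In this paper we show that the solves of the first family are enough to obtain the robustness of the second, for the following class of matrices. We call $K$ **admissible** if it is nonsingular, its off-diagonal entries are nonpositive, and its row sums and column sums are nonnegative. Examples are:

- ${\bf Q}_1$ elements on squares or cubes with an elementwise constant scalar diffusion coefficient of any contrast;
- ${\bf P}_1$ elements for scalar diffusion on non-obtuse meshes;
- upwind finite volumes with a discretely divergence-free wind, at any Péclet number.

Our main result is Theorem 2. Let $K$ be admissible with at most $\Delta$ nonzeros per row, and let $\omega>0$ and $0<\varepsilon<1$. Then there is a nonnegative matrix $Q$ with $O(\Delta\varepsilon^{-2}m\log^{5/2}m)$ nonzeros such that

$$
\|(I-Q)K^{-1}b-(K+\omega I)^{-1}b\|\le\varepsilon\,\|(K+\omega I)^{-1}b\|\qquad\text{for all } b.\tag{2}
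$$

The norm is Euclidean and the implied constant is absolute. For sparse admissible $K$ and well-conditioned $M$, it follows that the inverse of the reduced Hessian is spectrally equivalent to a multiple of $ZZ^T$ with $Z$ sparse, uniformly in all parameters.

The closest earlier results concern spectral sparsification of graphs [4], random walk polynomials [8], Schur complements [14] and directed Laplacians [9]. They control the error in an energy norm. This does not suffice here, because the reduced Hessian contains the solution operator twice and spectral equivalence does not survive squaring [7]. Passing from the energy norm to (2) loses the square root of a condition number. The two notions really differ: linear size suffices in the energy norm for every undirected graph [4], whereas (2) can require order $m^{3/2}$ nonzeros for dense symmetric $K$ (Theorem 5). Data-sparse approximations of inverse elliptic operators [5, 21] can be made accurate in the Euclidean norm, but their bounds depend on the ellipticity constants. We know of no earlier nearly linear bound for (2) that is independent of the entries of $K$.

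The result concerns the structure of the preconditioner and the cost of applying it. With the setup included, it does not improve on the running times of the solvers in [9, 14].

Section 2 introduces the preconditioner and analyzes its spectrum. Section 3 constructs the averaging matrix. Section 4 treats the test problem of [16] explicitly, and Section 5 concludes.

## 2 The new preconditioner

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\ell=\log(m+1)$. The letter $C$ denotes absolute constants that may change from line to line.

For an SPD matrix $W$ we define

$$
\mathcal P_W=\begin{pmatrix}0&MW^{-1}K&0\\0&M&K^T\\-M&K&0\end{pmatrix}.
$$

The choice $W=M$ gives $\mathcal P$. Applying $\mathcal P_W^{-1}$ will require a product with $W$ and no solve with it. The first two statements adapt Lemma 1 and Theorem 1 of [16].

**Lemma 1.** *If $K$ is nonsingular, then so is $\mathcal P_W$.*

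*Proof.* Let $\mathcal P_W(x;y;z)=0$. The first block row gives $y=0$. The other two then give $z=0$ and $x=0$. ∎

The reduced Hessian, that is, the Hessian of $J$ in the variable $\phi=M{\bf f}$, is

$$
H=2\beta M^{-1}+K^{-T}MK^{-1}.
$$

Put $V\phi=(M^{-1}\phi;\,K^{-1}\phi;\,-K^{-T}MK^{-1}\phi)$. The range of $V$ is the null space of the last two block rows of $\mathcal A$.

**Theorem 1.** *Let $K$ be nonsingular. Then $\mathcal P_W^{-1}\mathcal AV=VWH$. The eigenvalues of $\mathcal P_W^{-1}\mathcal A$ are $1$, repeated $2m$ times, and the $m$ eigenvalues of $WH$.*

*Proof.* We have $\mathcal AV\phi=(MH\phi;0;0)$ and $\mathcal P_WV\phi=(MW^{-1}\phi;0;0)$, which gives the identity. The matrices $\mathcal A$ and $\mathcal P_W$ differ only in the first block row. Hence $\mathcal P_W^{-1}\mathcal A-I$ maps into the range of $V$, and $\mathcal P_W^{-1}\mathcal A$ induces the identity on the quotient by this range. ∎

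We therefore need a sparse approximation of $H^{-1}$. It comes from the next theorem, which is proved in Section 3.

**Theorem 2.** *Let $K$ be admissible with at most $\Delta$ nonzeros per row. Let $\omega>0$, $0<\varepsilon<1$ and*

$$
G=I+\omega K^{-1}.
$$

*There is an entrywise nonnegative matrix $Q$, with row and column sums at most one, such that*

$$
\|(I-Q)G-I\|\le\varepsilon,\qquad
\operatorname{nnz}(Q)\le C\min\Big\{\frac{\Delta\,m\,\ell^{5/2}}{\varepsilon^2},\ \frac{m^{3/2}\,\ell}{\varepsilon}\Big\}.
$$

Since $G(K+\omega I)^{-1}=K^{-1}$, the first inequality is the same as (2).

Now suppose that $\mu_1I\preceq M\preceq\mu_2I$ with $\mu_1>0$, and set

$$
\kappa=\frac{\mu_2}{\mu_1},\qquad \omega=\sqrt{\frac{\mu_1\mu_2}{2\beta}}.\tag{3}
$$

On shape-regular quasi-uniform meshes, $\kappa$ can be taken independent of $h$.

**Theorem 3.** *Let $K$ be admissible and let $\omega$ be given by (3). Suppose that the singular values of $GZ$ lie in $[\alpha_1,\alpha_2]$ with $\alpha_1>0$, and put*

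$$
W=\frac{\mu_1}{2\beta}ZZ^T.\tag{4}
$$

*Then the eigenvalues of $WH$ lie in $[\alpha_1^2/(2\kappa),\,\alpha_2^2]$.*

*In particular, let $K$ have at most $\Delta$ nonzeros per column. For every $\beta>0$ and $0<\varepsilon<1$ there is a matrix $Z$ with at most $C\Delta\varepsilon^{-2}m\ell^{5/2}$ nonzeros for which all eigenvalues of $\mathcal P_W^{-1}\mathcal A$ are real and lie in*

$$
\Big[\frac{(1-\varepsilon)^2}{2\kappa},\ (1+\varepsilon)^2\Big].\tag{5}
$$

*Proof.* Let $H_0=I+\omega^2K^{-T}K^{-1}$. By (3),

$$
\frac{2\beta}{\mu_2}H_0\preceq H\preceq\frac{2\beta}{\mu_1}H_0.
$$

Diagonal dominance gives $K+K^T\succeq0$, so $v^TK^{-1}v\ge0$ for all $v$. As in [17], expanding $\|v+\omega K^{-1}v\|^2$ yields $\frac12G^TG\preceq H_0\preceq G^TG$. Therefore

$$
\frac1{2\kappa}(GZ)^T(GZ)\preceq\frac{\mu_1}{2\beta}Z^THZ\preceq(GZ)^T(GZ).
$$

The middle matrix is similar to $WH$, which proves the first claim.

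For the second claim, apply Theorem 2 to $K^T$ and put $Z=I-Q^T$. Then $\|GZ-I\|\le\varepsilon$, and Theorem 1 gives (5). ∎

The Chebyshev acceleration suggested in [16] now converges at a uniform rate. Start from ${\bf x}_0=\mathcal P_W^{-1}{\bf g}$, whose error has the form $V\phi_0$. By Theorem 1, the $k$th error is $V\phi_k$ with $\phi_k=p_k(WH)\phi_0$, where $p_k$ is the Chebyshev residual polynomial for (5). All iterates satisfy the state equation, and $J_k-J_{\min}=\frac12\phi_k^TH\phi_k$. Since $WH$ is self-adjoint in the $H$ inner product,

$$
J_k-J_{\min}\le4\Big(\frac{\chi-1}{\chi+1}\Big)^{2k}(J_0-J_{\min}),\qquad
\chi=\sqrt{2\kappa}\,\frac{1+\varepsilon}{1-\varepsilon}.
$$

The spectrum can also be clustered as tightly as we wish, with no further solves with $K$.

**Theorem 4.** *Let $K$ be admissible with at most $\Delta$ nonzeros per column, and let $\beta>0$ and $0<\theta<1$. There is an SPD matrix $W$ such that all eigenvalues of $\mathcal P_W^{-1}\mathcal A$ lie in $[1-\theta,1+\theta]$. A product with $W$ takes $O(\sqrt\kappa\log(2/\theta))$ applications of $M$, $M^{-1}$, $Z$ and $Z^T$, where $\operatorname{nnz}(Z)\le C\Delta\kappa\theta^{-2}m\ell^{5/2}$.*

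*Proof.* Take $Z=I-Q^T$ as above, with $\varepsilon=\theta/(8\sqrt{2\kappa})$, and define

$$
\Phi=2\beta Z^TM^{-1}Z+\omega^{-2}(I-Z)^TM(I-Z).
$$

Since $\|Q\|\le1$, we have $\frac12\|v\|^2\le\|Zv\|^2+\|v-Zv\|^2\le5\|v\|^2$. So the spectrum of $\Phi$ lies in $[\mu_1/(2\omega^2),\,5\mu_2/\omega^2]$.

From $\omega K^{-1}Z=(I-Z)+(GZ-I)$ and the triangle inequality,

$$
\big|\,\|Zv\|_H-\|v\|_\Phi\big|\le\frac{\varepsilon\sqrt{\mu_2}}{\omega}\|v\|\le\frac\theta8\|v\|_\Phi .
$$

Chebyshev approximation gives a polynomial $p$ of degree $O(\sqrt\kappa\log(2/\theta))$ with $|1-tp(t)|\le\theta/4$ on the above interval. Put $W=Zp(\Phi)Z^T$. Then $WH$ is similar to $p(\Phi)Z^THZ$. Its eigenvalues lie between $(1-\theta/4)(1-\theta/8)^2\ge1-\theta$ and $(1+\theta/4)(1+\theta/8)^2\le1+\theta$. ∎

For $r=(r_1;r_2;r_3)$, the vector $(x;y;z)=\mathcal P_W^{-1}r$ is obtained in four steps.

1. Compute $\phi=WM^{-1}r_1$.
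2. Solve $Mx=\phi-r_3$.
3. Solve $Ky=\phi$.
4. Solve $K^Tz=r_2-My$.

Steps 2–4 are those of [16]. With the choice (4), Step 1 adds one mass solve and two sparse products.

## 3 Construction of the averaging matrix

The matrix $R=\omega(K+\omega I)^{-1}$ satisfies $(I-R)G=I$, but it is dense. We shall remove a fixed fraction of its entries at a time.

The rounding scheme is not new. It is Rothvoss's projection method [20], and partial colouring was applied to graph sparsifiers by Reis and Rothvoss [19]. Passing to a large subspace on which a Gaussian matrix is small is an idea of Bansal, Jiang and Meka [3]. The work lies in finding such a subspace although $\|G\|$ is arbitrarily large. This is done in Lemmas 2–5.

We add a node $0$ to the nodes $1,\dots,m$. Let ${\bf e}_1,\dots,{\bf e}_m$ be the unit vectors and put ${\bf e}_0=0$. For real weights $q_{ij}$ on ordered pairs of distinct nodes, let

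$$
L(q)=\sum_{i,j}q_{ij}\,{\bf e}_i({\bf e}_i-{\bf e}_j)^T .
$$

We call $q$ a *circulation* if $q\ge0$ and the balance equations $\sum_jq_{ij}=\sum_jq_{ji}$ hold at every node. In that case $L(q)$ has off-diagonal entries $-q_{ij}$, row sums $q_{i0}$ and column sums $q_{0j}$. Conversely, these formulas assign a circulation to every admissible matrix.

For a circulation we have, with $u_0=0$,

$$
u^TL(q)u=\tfrac12\sum_{i,j}q_{ij}(u_i-u_j)^2 .
$$

If this vanishes, then $L(q)u=0$. Hence every admissible matrix has a positive definite symmetric part.

The first lemma says that the increments of a nearly harmonic vector-valued function lie, at each node, near a subspace of logarithmic dimension. Entropy has been used before to bound dimensions of spaces of harmonic functions [6]. The argument below uses optimal transport and makes no geometric assumption on the graph.

**Lemma 2.** *Let $q$ be a circulation, let $F\in\mathbb R^{m\times m}$, and put $F_i=F^T{\bf e}_i$. There are subspaces $T_0,\dots,T_m$ of $\mathbb R^m$, each of dimension at most $4\ell$, such that*

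$$
\sum_{i,j}q_{ij}\operatorname{dist}(F_i-F_j,T_i)\le6\sqrt{m\ell}\;\|L(q)F\|_F .
$$

*Proof.* Let $\mathcal Z=\{F_0,\dots,F_m\}$, let $n\le m+1$ be its cardinality, and let $\gamma$ be a standard Gaussian vector in $\mathbb R^m$. Following the construction of semi-discrete optimal transport [1], consider the convex function

$$
\psi\ \mapsto\ \mathbb E\max_{z\in\mathcal Z}\big(\gamma^Tz-\psi(z)\big)+\frac1n\sum_{z\in\mathcal Z}\psi(z),\qquad\psi\in\mathbb R^{\mathcal Z}.
$$

It is unchanged by adding a constant to $\psi$. On the hyperplane $\sum_z\psi(z)=0$ it is at least $\max_z(-\psi(z))$, so it has a minimizer $\psi$. Ties in the maximum have probability zero, so the function is differentiable. The vanishing of its gradient says that each convex cell

$$
\Omega_z=\{y:\ y^Tz-\psi(z)\ge y^Tz'-\psi(z')\ \text{ for all }z'\in\mathcal Z\}
$$

has Gaussian measure $1/n$.

Let $\gamma_i$ be $\gamma$ conditioned on $\Omega_{F_i}$, with mean $a_i$ and covariance $\Sigma_i$. Its relative entropy with respect to $\gamma$ is $\log n\le\ell$. A Gaussian law maximizes entropy for given covariance, so

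$$
\|a_i\|^2+\operatorname{tr}(\Sigma_i-I-\log\Sigma_i)\le2\ell .
$$

The function $t-1-\log t$ is nonnegative and exceeds $1/2$ for $t<1/4$. Thus $\|a_i\|\le\sqrt{2\ell}$, and at most $4\ell$ eigenvalues of $\Sigma_i$ are below $1/4$. Let $T_i$ be spanned by the corresponding eigenvectors.

Suppose $F_j\ne F_i$. The random variable

$$
X=\psi(F_j)-\psi(F_i)-\gamma_i^T(F_j-F_i)
$$

is nonnegative by the definition of the cell. By Prékopa's theorem, its density and its tail function $S(t)=\mathbb P(X\ge t)$ are log-concave. Since $S(0)=1$, we get $S(s+t)\le S(s)S(t)$ for $s,t\ge0$. Integrating over $s$ and $t$ gives $\mathbb EX^2\le2(\mathbb EX)^2$. So the mean of $X$ is at least its standard deviation $\|\Sigma_i^{1/2}(F_j-F_i)\|$, and therefore

$$
\psi(F_j)-\psi(F_i)+a_i^T(F_i-F_j)\ \ge\ \tfrac12\operatorname{dist}(F_i-F_j,T_i).
$$

This inequality is trivial when $F_j=F_i$.

Multiply by $q_{ij}$ and sum. The terms containing $\psi$ cancel by the balance equations. With $b_i=\sum_jq_{ij}(F_i-F_j)$ we obtain

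$$
\sum_{i,j}q_{ij}\operatorname{dist}(F_i-F_j,T_i)\le2\sqrt{2\ell}\sum_{i=0}^m\|b_i\|.
$$

The vectors $b_1,\dots,b_m$ are the rows of $L(q)F$, and $b_0=-\sum_{i\ge1}b_i$ by balance. The last sum is therefore at most $2\sqrt m\,\|L(q)F\|_F$. ∎

Let $c$ be the circulation of $K$. For $i\ge1$ and $c_{ij}>0$, define the flux vector

$$
\zeta_{ij}=c_{ij}K^{-T}({\bf e}_i-{\bf e}_j).
$$

For symmetric $K$, bounds of the following kind belong to the classical spanning tree theory of electrical networks (cf. [15]).

**Lemma 3.** *Every $k\times k$ minor of the matrix with rows $\zeta_{ij}^T$ has modulus at most $8^k$.*

*Proof.* Let the minor use the set $\mathcal F$ of pairs and the set $Y$ of columns. Let $U$ consist of $Y$ and the nonzero endpoints of the pairs in $\mathcal F$. Then $|U|\le3k$.

Eliminating a node $v\ge1$ from an admissible matrix gives an admissible Schur complement with weights $c_{ij}+c_{iv}c_{vj}/K_{vv}$. Eliminate all nodes of $\{1,\dots,m\}\setminus U$ in turn. This gives an admissible matrix $S$ with $S^{-1}=(K^{-1})_{UU}$ and weights $c'_{ij}\ge c_{ij}$ on $U\cup\{0\}$.

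Form $S'$ from $S$ by replacing the rows indexed by $Y$ with the rows $c_{ij}({\bf e}_i-{\bf e}_j)^T$, $(i,j)\in\mathcal F$. The rows of $S'S^{-1}$ outside $Y$ are those of the identity. Hence the minor equals $\pm\det S'/\det S$.

Row $i\in U\setminus Y$ of $S'$ is $\sum_jc'_{ij}({\bf e}_i-{\bf e}_j)^T$. Expand $\det S'$ by multilinearity, choosing one pair $(i,j)$ for each such $i$. The resulting incidence determinant is $\pm1$ if the chosen pairs and $\mathcal F$ form an undirected spanning tree of $U\cup\{0\}$, and it is zero otherwise.

Each tree arises from at most one choice. Indeed, a choice is a perfect matching between $U\setminus Y$ and the tree edges outside $\mathcal F$, in their incidence graph. That graph is a forest, and a forest has at most one perfect matching. By the matrix-tree theorem,

$$
|\det S'|\le\sum_{\text{trees }\mathcal T}\ \prod_{\{i,j\}\in\mathcal T}(c'_{ij}+c'_{ji})=\det(S+S^T).
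$$

The Ostrowski–Taussky inequality [12] states that $\det\frac12(S+S^T)\le|\det S|$ when $S+S^T$ is positive definite. Thus the minor has modulus at most $2^{|U|}\le8^k$. ∎

Since $K+\omega I$ is an M-matrix with row and column sums at least $\omega$, the matrix $R$ is nonnegative with row and column sums at most one. So $I-R=G^{-1}$ is admissible. Let $q^0$ be its circulation, and put

$$
\xi_{ij}=G^T({\bf e}_i-{\bf e}_j).
$$

The sparsity of $K$ enters only through the next lemma. Its proof begins with the volume argument for greedy bases (cf. [10]).

**Lemma 4.** *There is an SPD matrix $D$ with at most $C\ell$ distinct eigenvalues such that*

$$
\|D\|_F^2\le Cm\ell,\qquad \sum_jq^0_{ij}\|D^{-1}\xi_{ij}\|\le C\Delta\sqrt\ell\quad(1\le i\le m).
$$

*Proof.* The flux vectors span $\mathbb R^m$, because $\sum_j\zeta_{ij}={\bf e}_i$. Apply Gram–Schmidt to them, always choosing the vector farthest from the span of those already chosen. Let $v_1,\dots,v_m$ be the resulting orthonormal basis and $d_1\ge\dots\ge d_m$ the successive distances. The Cauchy–Binet formula and Lemma 3 give

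$$
d_k^{2k}\le d_1^2\cdots d_k^2\le\binom mk64^k,\qquad\text{so}\qquad d_k^2\le\frac{192\,m}k .
$$

For integers $0\le t\le\log_2m$, let $\Pi_t$ be the orthogonal projector onto the span of the $v_k$ with $2^t\le k<2^{t+1}$. Its rank is at most $2^t$, and $\|\Pi_t\zeta_{ij}\|\le d_{2^t}$ for every flux vector. Define

$$
D=\sum_t\sqrt{m2^{-t}}\;\Pi_t .
$$

Then $D\succeq I$, $\|D\|_F^2\le Cm\ell$ and $\|D^{-1}\zeta_{ij}\|\le C\sqrt\ell$.

Fix $i\ge1$. Put $z_j=D^{-1}K^{-T}{\bf e}_j$ and $\varphi_j=\|z_j-z_i\|-\|z_i\|$, so that $\varphi_0=0$. At most $\Delta$ positive weights $c_{jk}$ leave any node $j\ge1$. Hence

$$
|(K\varphi)_j|\le\sum_kc_{jk}\|z_j-z_k\|=\sum_k\|D^{-1}\zeta_{jk}\|\le C\Delta\sqrt\ell .
$$

Now $\omega L(q^0)=RK$, and $R$ is nonnegative with row sums at most one. It follows that

$$
\omega\sum_jq^0_{ij}\|z_i-z_j\|=-\omega\,(L(q^0)\varphi)_i=-(RK\varphi)_i\le C\Delta\sqrt\ell .
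$$

Finally, $\|D^{-1}\xi_{ij}\|\le2+\omega\|z_i-z_j\|$ and $\sum_jq^0_{ij}=1-R_{ii}\le1$. ∎

We call a circulation $q$ *feasible* if it has the following properties:

- **(a)** $\sum_jq_{ij}=\sum_jq^0_{ij}$ for $i\ge1$;
- **(b)** $\sum_jq_{ij}\|D^{-1}\xi_{ij}\|=\sum_jq^0_{ij}\|D^{-1}\xi_{ij}\|$ for $i\ge1$;
- **(c)** $\|L(q)G-I\|\le1$.

Clearly $q^0$ is feasible. Fix a feasible $q$ with support $\mathcal E$, and let $N=|\mathcal E|$. For $s\in\mathbb R^{\mathcal E}$, replacing $q_{ij}$ by $q_{ij}(1+s_{ij})$ changes $L(q)G$ by

$$
A(s)=\sum_{i\ge1}{\bf e}_i\,A_i(s)^T,\qquad A_i(s)=\sum_js_{ij}q_{ij}\xi_{ij}.
$$

Let $\mathcal S_0$ be the space of those $s$ for which this replacement preserves the balance equations, (a) and (b). Its codimension is at most $3m+1$. Put $\delta=10^{-3}$.

**Lemma 5.** *There is an absolute constant $C_1$ with the following property. Suppose $N\ge C_1m\ell^2$, and let*

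$$
\tau(N)=C_1\min\Big\{\Big(\frac{\Delta m\ell^{5/2}}N\Big)^{1/2},\ \frac{m^{3/2}\ell}N\Big\}.
$$

*Then there is a subspace $\mathcal S\subset\mathcal S_0$, of codimension at most $\delta N$ in $\mathbb R^{\mathcal E}$, such that $\mathbb E\|A(s)\|\le\tau(N)/4$ whenever $s$ is a standard Gaussian vector on a subspace of $\mathcal S$.*

*Proof.* Put $\eta=\delta/8$. In this proof $i$ runs over $1,\dots,m$. We use $\|L(q)G\|\le2$, which follows from (c). We also use the fact that $\mathbb E\|\Lambda s\|^2\le\|\Lambda\|_F^2$ for any linear map $\Lambda$ on $\mathbb R^{\mathcal E}$ and a standard Gaussian vector $s$ on any subspace.

*Step 1: a bound for $\mathbb E\,AA^T$.* Lemma 2 with $F=GD$ gives subspaces $T_i$ with

$$
\sum_{i,j}q_{ij}\operatorname{dist}(D\xi_{ij},T_i)\le12\sqrt{m\ell}\,\|D\|_F\le Cm\ell .
$$

Let $T_i'$ be the sum of the projections of $T_i$ onto the eigenspaces of $D$. It contains $T_i$, is invariant under $D$, and has dimension at most $C\ell^2$. The orthogonal projector $\Theta_i$ onto its complement commutes with $D$. Therefore

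$$
\|\Theta_i\xi_{ij}\|^2=(\Theta_iD\xi_{ij})^T(D^{-1}\xi_{ij})\le\operatorname{dist}(D\xi_{ij},T_i)\,\|D^{-1}\xi_{ij}\|.
$$

Put $\rho_{ij}=q_{ij}\|\Theta_i\xi_{ij}\|$ and $\sigma_i=\sum_j\rho_{ij}$. The Cauchy–Schwarz inequality, (b) and Lemma 4 give

$$
\sum_{i,j}\rho_{ij}\sigma_i=\sum_i\sigma_i^2
\le C\Delta\sqrt\ell\,\sum_{i,j}q_{ij}\operatorname{dist}(D\xi_{ij},T_i)\le B:=C\Delta m\ell^{3/2}.
$$

Call $(i,j)$ heavy if $\rho_{ij}\sigma_i>B/(\eta N)$, and light otherwise. At most $\eta N$ pairs are heavy. Define $\mathcal S_1$ by the conditions that $s_{ij}=0$ on heavy pairs and $A_i(s)\perp T_i'$ for all $i$. For large $C_1$, its codimension is at most $2\eta N$.

On $\mathcal S_1$ we have

$$
A(s)^Tv=\sum_{\text{light}}s_{ij}\,v_i\,q_{ij}\,\Theta_i\xi_{ij}.
$$

Hence a standard Gaussian vector on any subspace of $\mathcal S_1$ satisfies

$$
\|\mathbb E\,AA^T\|\le\max_i\sum_{j:\,(i,j)\text{ light}}\rho_{ij}^2
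\le\max_{\text{light}}\rho_{ij}\sigma_i\le\frac{C\Delta m\ell^{3/2}}N.\tag{6}
$$

There is a second choice of $\mathcal S_1$, which does not use $\Delta$. Apply Lemma 2 with $F=G$, take $T_i'=T_i$, and define $\Theta_i,\rho_{ij},\sigma_i$ as before. Then $\sum_i\sigma_i\le B':=12m\sqrt\ell$. This time call $(i,j)$ heavy if

$$
\rho_{ij}>\frac{B'}{\eta N}\qquad\text{or}\qquad\sigma_i>\frac{mB'}{\eta N}.
$$

At most $m$ pairs leave each node, so at most $2\eta N$ pairs are heavy. The resulting space has codimension at most $3\eta N$, and the same calculation gives

$$
\|\mathbb E\,AA^T\|\le\frac{Cm^3\ell}{N^2}.\tag{7}
$$

We keep the choice of $\mathcal S_1$ that gives the smaller bound.

*Step 2: a bound for $\mathbb E\,A^TA$.* For a centered Gaussian vector $s$ with covariance $\Gamma$, put $\Psi(\Gamma)=\mathbb E\,A(s)^TA(s)$. This map is linear in $\Gamma$ and preserves the semidefinite order. Let

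$$
\mathcal C=\{\Gamma:\ 0\preceq\Gamma\preceq I,\ \operatorname{tr}\Gamma\ge(1-2\eta)N\}.
$$

Let $Y\succeq0$ have trace one. Lemma 2 with $F=GY^{1/2}$ gives new subspaces $T_i$. The numbers $\rho_{ij}=q_{ij}\operatorname{dist}(Y^{1/2}\xi_{ij},T_i)$ have sum at most $B'':=12\sqrt{m\ell}$.

Impose $s_{ij}=0$ whenever $\rho_{ij}>B''/(\eta N)$, and impose $Y^{1/2}A_i(s)\perp T_i$ for all $i$. These are at most $2\eta N$ conditions, so the orthogonal projector $\Gamma_Y$ onto their solution space belongs to $\mathcal C$. As in Step 1,

$$
\operatorname{tr}\big(Y\Psi(\Gamma_Y)\big)=\sum_i\mathbb E\|Y^{1/2}A_i(s)\|^2
\le\frac{B''}{\eta N}\sum_{i,j}\rho_{ij}\le\frac{144\,m\ell}{\eta N}.
$$

The function $\operatorname{tr}(Y\Psi(\Gamma))$ is bilinear on a product of compact convex sets. By the minimax theorem, a single $\Gamma\in\mathcal C$ satisfies this bound for all $Y$. That is, $\|\Psi(\Gamma)\|\le144m\ell/(\eta N)$.

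Let $\mathcal S_2$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at least $1/2$. Its codimension is at most $2\operatorname{tr}(I-\Gamma)\le4\eta N$. The orthogonal projector onto any subspace of $\mathcal S_2$ is bounded above by $2\Gamma$. So on every such subspace

$$
\|\mathbb E\,A^TA\|\le\frac{Cm\ell}N.\tag{8}
$$

*Step 3: conclusion.* The space $\mathcal S=\mathcal S_0\cap\mathcal S_1\cap\mathcal S_2$ has codimension at most $8\eta N=\delta N$. Every centered jointly Gaussian $m\times m$ matrix $A$ satisfies [22, Theorem 4.1.1]

$$
(\mathbb E\|A\|)^2\le2\log(2m)\max\{\|\mathbb E\,AA^T\|,\ \|\mathbb E\,A^TA\|\}.
$$

Since $N\le2m^2$, the bound (8) is at most a constant times each of the bounds (6) and (7). This proves the lemma. ∎

The next lemma and its proof follow Rothvoss [20]. We include the proof to show that the subspace $\mathcal S$ need not be computed.

**Lemma 6.** *In the setting of Lemma 5, let $\mathcal K=\{s\in\mathcal S_0:\|A(s)\|\le\tau(N)\}$. Let $s^*$ be the point of $\mathcal K\cap[-1,1]^{\mathcal E}$ nearest to a standard Gaussian vector $\gamma\in\mathbb R^{\mathcal E}$. If $N$ exceeds an absolute constant, then with probability at least $1/2$ more than $\delta N$ coordinates of $s^*$ equal $\pm1$.*

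*Proof.* A standard normal variable $t$ has $\mathbb E(|t|-1)_+^2>0.15$. By the law of large numbers, the distance from $\gamma$ to the cube is at least $\sqrt N/3$ with probability tending to one.

For $\mathcal I\subset\mathcal E$ with $|\mathcal I|\le\delta N$, let $\mathcal S_{\mathcal I}$ consist of the vectors in $\mathcal S$ that vanish on $\mathcal I$. Its codimension is at most $2\delta N$. By Lemma 5 and Markov's inequality, each of the following events has probability at least $3/4$:

- the projection of $\gamma$ onto $\mathcal S_{\mathcal I}$ lies in $\mathcal K$;
- $\operatorname{dist}(\gamma,\mathcal S_{\mathcal I})^2\le8\delta N$.

So the 1-Lipschitz function $f_{\mathcal I}(\gamma)=\operatorname{dist}(\gamma,\mathcal K\cap\mathcal S_{\mathcal I})$ has a median at most $\sqrt{8\delta N}\le\sqrt N/6$. Gaussian concentration gives

$$
\mathbb P\big(f_{\mathcal I}\ge\sqrt N/3\big)\le\exp(-N/72).
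$$

There are at most $(3/\delta)^{\delta N}\le\exp(N/100)$ sets $\mathcal I$. Thus, for large $N$, with probability at least $1/2$ we have

$$
f_{\mathcal I}(\gamma)<\sqrt N/3\le\|\gamma-s^*\|\qquad\text{for all such }\mathcal I.
$$

On this event, let $\mathcal I$ be the set of coordinates where $|s^*_{ij}|=1$. By convexity, $s^*$ remains the nearest point when the inactive constraints of the cube are removed. The enlarged constraint set contains $\mathcal K\cap\mathcal S_{\mathcal I}$. If $|\mathcal I|\le\delta N$, this gives $\|\gamma-s^*\|\le f_{\mathcal I}(\gamma)$, a contradiction. ∎

**Proof of Theorem 2.** Let

$$
N_*=C_2\min\{\Delta m\ell^{5/2}\varepsilon^{-2},\ m^{3/2}\ell\,\varepsilon^{-1}\}
$$

with a large absolute constant $C_2$. Since $\ell\le\sqrt m$, Lemmas 5 and 6 apply to every feasible circulation with $N>N_*$. In that range,

$$
\tau(N)\le C_1C_2^{-1/2}\,\varepsilon\,(N_*/N)^{1/2}.
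$$

Start with $q=q^0$. While $N>N_*$, take a vector $s^*$ as in Lemma 6. Change its sign, if necessary, so that at least $\delta N/2$ of its coordinates equal $-1$. Then replace $q_{ij}$ by $q_{ij}(1+s^*_{ij})$.

The new weights form a circulation satisfying (a) and (b). Their support has at most $(1-\delta/2)N$ elements, and $L(q)G$ has changed by at most $\tau(N)$. After any number of steps, the total change is at most

$$
C_1C_2^{-1/2}\,\varepsilon\sum_{k\ge0}(1-\delta/2)^{k/2}\le\varepsilon,
$$

provided that $C_2$ is large enough. Since $L(q^0)G=I$, property (c) is maintained as well.

The process ends with $N\le N_*$ and $\|L(q)G-I\|\le\varepsilon$. Put $Q=I-L(q)$. Its off-diagonal entries are $q_{ij}\ge0$, and by (a) its diagonal entries are $R_{ii}\ge0$. Its row and column sums are $1-q_{i0}$ and $1-q_{0j}$. It has at most $N_*+m$ nonzeros. ∎

The proof is constructive. Each projection is a semidefinite program of size polynomial in $m$, and the expected number of projections is $O(\log m)$.

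We finally show that the exponent $3/2$ in Theorem 2 is optimal. In particular, a nearly linear bound cannot hold for all dense admissible matrices.

**Theorem 5.** *Let $n=4^k$ with $k\ge1$, and let $m=n+\sqrt n$. There is a symmetric admissible $K$ of order $m$ with the following property. For all sufficiently large $\omega$, every real matrix $Z$ with $\|ZG-I\|\le1/5$ has more than $n^{3/2}/4$ nonzeros.*

*Proof.* Take $\sqrt n$ rows $h_i\in\{\pm1\}^n$ of the Sylvester–Hadamard matrix, other than its constant row. They are mutually orthogonal and have zero sum. Form the complete bipartite graph with $\sqrt n$ hubs $i$, $n$ leaves $j$, and edge weights $(1+h_{ij})/\sqrt n$. Let $K$ be its Laplacian plus $I$. The diagonal entries at the leaves are at most $3$.

Suppose that the row of $Z$ at some hub $i$ has at most $n/4$ nonzeros. Outside its support, choose $n/4$ leaves with $h_{ij}=1$ and $n/4$ leaves with $h_{ij}=-1$. Let $u_j=h_{ij}$ at these leaves, and let $u$ vanish at all other nodes. Then $(Zu)_i=0$ and $\|u\|^2=n/2$.

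The entries of $u$ sum to zero, so at each hub $i'$ we have $(Ku)_{i'}=-n^{-1/2}\sum_jh_{i'j}u_j$. In particular $|(Ku)_i|=\sqrt n/2$. By Bessel's inequality the hubs contribute at most $\|u\|^2$ to $\|Ku\|^2$, and the leaves contribute at most $9\|u\|^2$. Hence

$$
|(Ku)_i|\ge\|Ku\|/\sqrt{20}.
$$

Put $v=\omega G^{-1}u=RKu$. Then $(ZGv)_i=0$, so the hypothesis gives $|v_i|\le\|v\|/5$. But $v\to Ku$ as $\omega\to\infty$, and only finitely many vectors $u$ can occur. This is a contradiction for large $\omega$. Thus every hub row has more than $n/4$ nonzeros. ∎

## 4 The test problem

For the test problem of [16, 18] no semidefinite programming is needed. We prove this directly and report no numerical experiments.

Let $\Omega$ be the unit square with Dirichlet conditions, $a=1$ and $w=0$, and use ${\bf Q}_1$ elements on a uniform grid. Then we may take $\mu_1=h^2/9$ and $\mu_2=h^2$, so that $\kappa=9$ and $\omega=h^2/\sqrt{18\beta}$.

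Extend grid functions to the whole plane by odd reflection across the sides. Let $Q_p$ replace each value by the mean over the surrounding $(2p+1)\times(2p+1)$ nodes. The extension is periodic, so cumulative sums along rows and columns apply $Q_p$ in $O(m)$ operations for every $p$. The stiffness matrix itself is $K=3(I-Q_1)$.

**Theorem 6.** *For this problem, let*

$$
Z=\begin{cases}I-Q_p,\quad p=\lceil\omega^{-1/2}\rceil,&\text{if }\omega\le1,\\ K/\omega,&\text{if }\omega>1,\end{cases}
$$

*and define $W$ by (4). Then a product with $W$ costs $O(m)$ operations, and the eigenvalues of $\mathcal P_W^{-1}\mathcal A$ lie in a fixed compact subinterval of $(0,\infty)$ for all $h$ and $\beta$.*

*Proof.* We write $\asymp$ for two-sided bounds with absolute constants. The tensor product sine vectors, with frequencies $t=(t_1,t_2)\in(0,\pi)^2$, form an orthogonal basis that diagonalizes every $Q_p$. The eigenvalues are $d_p(t_1)d_p(t_2)$, where

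$$
d_p(x)=\frac1{2p+1}\sum_{|j|\le p}\cos jx=\frac{\sin((2p+1)x/2)}{(2p+1)\sin(x/2)}.
$$

If $(2p+1)x\le2\pi$, the second formula gives $d_p(x)\ge0$, and the first gives $1-d_p(x)\asymp p^2x^2$. Otherwise $|d_p(x)|\le\pi/((2p+1)x)\le1/2$. For $y,z\in[-1/2,1]$ we have $1-yz\asymp(1-y)+(1-z)$. Therefore

$$
1-d_p(t_1)d_p(t_2)\asymp\min\{1,\,p^2\|t\|^2\}.
$$

Taking $p=1$ shows that the eigenvalues of $K$ are $\asymp\|t\|^2$.

If $\omega\le1$, the symmetric matrix $GZ$ thus has eigenvalues

$$
\asymp\big(1+\omega/\|t\|^2\big)\min\{1,\ \|t\|^2/\omega\}\asymp1 .
$$

If $\omega>1$, then $GZ=I+K/\omega$, whose eigenvalues are also $\asymp1$. Theorems 1 and 3 complete the proof. ∎

## 5 Conclusion

For sparse admissible stiffness matrices and well-conditioned mass matrices, robustness in $\beta$ does not require shifted solves. One state solve, one adjoint solve, mass solves and products with an averaging matrix with $O(m\log^{5/2}m)$ nonzeros give a convergence rate independent of $\beta$, the mesh size, the contrast and the Péclet number. The reason is that such matrices admit the sparse approximation (2) with Euclidean relative error. For dense admissible matrices the corresponding worst-case size is $m^{3/2}$, up to a logarithm.

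We leave open whether the averaging matrix can be built in nearly linear time, whether the logarithms can be removed, and what happens on strongly graded meshes or for stiffness matrices that are not M-matrices.
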